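# EXACT MINIMAX RISK AND SHARP ADAPTIVE ESTIMATION OF THE COVARIANCE FUNCTION IN FUNCTIONAL DATA ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the covariance function from $n$ random curves with Sobolev sample paths, each measured with error at $m$ independent locations. Existing theory describes the order of the minimax risk. We determine the risk itself, including its constant, whenever $m\to\infty$, however slowly. One explicit formula covers the sparse regime, the dense regime and the transition between them. The condition $m\to\infty$ is also necessary: for fixed $m$ the formula gives the correct order but too small a constant. The minimax risk is attained by an estimator that does not know the smoothness, the radius of the class, the mean function, the noise level or the design density. Its analysis needs only fourth moments and no smoothness of the design density.

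*Keywords and phrases:* Covariance function, functional data analysis, minimax risk, phase transition, Pinsker's constant, sharp adaptation, Sobolev space.

## 1. Introduction

Principal component analysis, regression and classification of curves all start from an estimate of the covariance function. In most applications the curves are seen only at finitely many locations and with measurement error. It is therefore important to know how much accuracy such data allow, and how this depends on the way they are sampled.

Let $X$ be a random function on $[0,1]$ with mean $\mu_0$ and covariance function $C_0(s,t)=\mathrm{cov}\{X(s),X(t)\}$. For independent copies $X_1,\dots,X_n$ we observe the locations $T_{ij}$ and
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m. \tag{1.1}$$
We consider the independent design, in which the $T_{ij}$ are drawn from a density $p$. The errors have variance $\sigma_0^2$, and the loss is integrated squared error.

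Local smoothing methods for (1.1) were developed by Yao et al. [2005], Hall et al. [2006] and Zhang and Wang [2016]. Yan and Yao [2026] obtained minimax rates over general bivariate classes. The work closest to ours is Cai, Li and Yuan [2026], which builds on Cai and Yuan [2010]. For sample paths of Sobolev order $\alpha>1$, they proved the upper and lower bounds
$$\Big(\frac{\log n}{nm}\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac1n\qquad\text{and}\qquad \rho:=\Big(\frac1{nm}\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac1n, \tag{1.2}$$
up to constants. Their cross-validated estimator assumes sub-Gaussian data and has $(\log n)^3/n$ in place of $1/n$. For uniform sampling, Gupta and Sriperumbudur [2026] removed the logarithm in (1.2) when $m$ grows fast enough. For bounded $m$, logarithmic factors remain in their bound and in those of Wong and Zhang [2017] and Belhakem [2026].

All of these results concern orders of magnitude. In ordinary nonparametric regression the constant in the minimax risk is also known [Pinsker, 1980, Nussbaum, 1985], and it can be attained adaptively under random design [Efromovich and Pinsker, 1996]. We are not aware of such a result for covariance functions. The regression theory does not apply directly, because the covariance functions of smooth processes do not form an ellipsoid and the variance of the raw products depends on the unknown covariance.

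In this paper we find the constant. Suppose that the expected squared Sobolev norm of $X$ is at most $M_0$, that the kurtosis of $X-\mu_0$ is at most $c_0$, and that the errors are Gaussian. For every $\alpha>1/2$ we show that, as $n,m\to\infty$, the minimax risk is asymptotic to
$$R^*_{n,m}=\max_{0\le x\le M_0}\left\{\frac{(c_0-1)x^2}{n}+2P_\alpha\,x\,(M_0-x)^{\frac1{2\alpha+1}}\,\eta^{\frac{2\alpha}{2\alpha+1}}\right\}. \tag{1.3}$$
Here
$$\eta=\frac{\sigma_0^2D}{nm},\qquad D=\int_0^1\frac{dt}{p(t)},\qquad P_\alpha=(2\alpha+1)^{\frac1{2\alpha+1}}\Big\{\frac{\alpha}{\pi(\alpha+1)}\Big\}^{\frac{2\alpha}{2\alpha+1}},$$
and $P_\alpha$ is Pinsker's constant. No relation between $m$ and $n$ is required. A data-driven estimator attains (1.3), so adaptation costs nothing, even in the constant. The same estimator has risk $O(\rho)$ for every $m\ge2$, which closes the gap in (1.2) as a by-product. For fixed $m$ we prove that the constant is strictly larger than in (1.3), but we do not identify it.

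Section 2 constructs the estimator. Section 3 states the upper and lower bounds and describes the phase transition. Section 4 lists remaining questions. The proofs are in the supplementary material that follows it.

## 2. Methodology

The estimator treats two parts of the covariance function differently. Coefficients with at least one low frequency carry the leading term of the risk and are shrunk linearly. Coefficients with two high frequencies are estimated by low-rank projection, which makes their contribution negligible as $m$ grows.

### 2.1 Covariance Function and Sobolev Coordinates

An exact constant requires a specific norm. Fix an integer $r\ge1$. Let $e_1=1,e_2,\dots$ be the orthonormal basis of $L_2[0,1]$ given by
$$(-1)^re_k^{(2r)}=\omega_k^{2r}e_k,\qquad e_k^{(j)}(0)=e_k^{(j)}(1)=0\quad(r\le j<2r),$$
with $0=\omega_1\le\omega_2\le\cdots$. This is the continuous form of the basis of Demmler and Reinsch [1975]. For $1/2<\alpha\le r$ we equip the Sobolev space $\mathcal W_2^\alpha$ with the norm
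$$\|f\|_\alpha^2=\sum_k a_k\langle f,e_k\rangle^2,\qquad a_k=1+\omega_k^{2\alpha}.$$
For $\alpha=r$ this is $\int f^2+\int (f^{(r)})^2$, and for $\alpha<r$ it is an interpolation norm. No periodicity is assumed. Lemma 1 below shows that $a_k\sim(\pi k)^{2\alpha}$.

We identify functions and kernels with their coefficient vectors and matrices, and write $C_{jk}$ for the coefficients of $C_0$. The symbol $\|\cdot\|$ denotes the $L_2$, Euclidean or Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. Let $\Pi_k$ be the projection on $e_1,\dots,e_k$. For powers of two $A$ and $B$, let $F_{[A,B]}$ be the block of a matrix $F$ with rows in $(A,2A]$ and columns in $(B,2B]$.

**Proposition 1.** *If $\mathbb E\|X\|_\alpha^2\le M_0$, then*
$$C_{jk}^2\le C_{jj}C_{kk},\qquad \sum_ka_kC_{kk}\le M_0,\qquad \|(C_0)_{[A,B]}\|_*\lesssim M_0(AB)^{-\alpha}.$$

The first two statements are immediate. For the third, the block equals $\mathbb E\,uv^\top$, where $u$ and $v$ are the corresponding parts of $X-\mu_0$. Its nuclear norm is thus at most $(\mathbb E\|u\|^2\,\mathbb E\|v\|^2)^{1/2}$.

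### 2.2 Shrinkage Estimator

If $m>n$, we keep only $n$ measurements per curve. So assume $2\le m\le n$, and put $N=nm$ and $\ell=4+\log m$. Let $L$ and $K$ be the largest powers of two not exceeding $m^{1/4}$ and $N^{1/2}$, respectively.

Divide the subjects into two pilot samples and a validation sample, each of size $n_0=\lfloor n/\ell\rfloor$, and a training sample of size $n_1=n-3n_0$. The first pilot serves the training sample and the second serves the validation sample. Divide $\{1,\dots,m\}$ into sets $J_0,J_1,J_2$ of sizes
$$m_0=\lfloor m/\ell\rfloor,\qquad m_1=\lceil m/\ell\rceil,\qquad m_2=m-m_0-m_1.$$

Write $e=(e_1,\dots,e_K)^\top$ and $e_{\le L}=(e_1,\dots,e_L)^\top$. Let $\hat G$ be the average of $e(T)e(T)^\top$ over the $n_0m$ pilot locations, and let $\hat G_L$ be its leading $L\times L$ block. For each subject define
$$\tilde X_i=\frac{\hat G_L^{-1}}{m_0}\sum_{j\in J_0}Y_{ij}e_{\le L}(T_{ij}),\qquad U_i=\tilde X_i+\frac{\hat G^{-1}}{m_1}\sum_{j\in J_1}\{Y_{ij}-\tilde X_i(T_{ij})\}e(T_{ij}). \tag{2.4}$$
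Define $V_i$ like $U_i$, using $J_2$ and $m_2$. We set $\tilde X_i=0$ if $m_0=0$ and use generalized inverses if needed. Subtracting a preliminary fit is a familiar device in random design series estimation [Efromovich, 1999]. Here it is applied to each curve, so that the measurement error dominates the sampling noise.

Let $Z$ be the sample cross-covariance matrix of the training pairs,
$$Z=\frac1{n_1-1}\sum_i(U_i-\bar U)(V_i-\bar V)^\top .$$
Let $Z^{(1)},Z^{(2)},Z^{(3)}$ be the same statistic on three disjoint parts of the training sample, each of size $\lfloor n_1/3\rfloor$.

For $\lambda=(\beta,\kappa)$ with $1\le\kappa\le K/2$, let $w_k=\{1-(k/\kappa)^\beta\}_+$ be Pinsker's weights, and put $\gamma=1/(12r)$. The matrix $\hat C_\lambda$ is defined as follows.

1. For $j,k\le L$, its $(j,k)$ entry is $Z_{jk}$.
2. For $j\le L<k$, its $(j,k)$ and $(k,j)$ entries are $w_kZ_{jk}$.
3. For powers of two $L\le A\le B$,
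$$(\hat C_\lambda)_{[A,B]}=\begin{cases}Z^{(3)}_{[A,B]},& AB\le\kappa A^{-\gamma},\\ \hat Q\,Z^{(3)}_{[A,B]},&\kappa A^{-\gamma}<AB\le\kappa A^{\gamma},\\ 0,&AB>\kappa A^\gamma.\end{cases} \tag{2.5}$$
Here $\hat Q$ projects on the eigenvectors for the $\lceil A^{1/3}\rceil$ largest eigenvalues of the symmetric part of $Z^{(1)}_{[A,B]}(Z^{(2)}_{[A,B]})^\top$. Blocks with $A>B$ are obtained by transposition.

Truncation according to the product $AB$ is the classical hyperbolic cross, used for covariance estimation by Belhakem [2026]. Low-rank methods were used for covariance functions by Koltchinskii et al. [2015] and Wong and Zhang [2017], and for kernels of mixed smoothness by Griebel et al. [2022]. Rule (2.5) reduces the rank block by block along the boundary of the cross.

### 2.3 Choosing $\lambda$ via Validation

As in Galtchouk and Pergamenshchikov [2008], we select from a finite family of Pinsker weights. Let $\Lambda$ consist of the pairs $(\beta,\kappa)$ in which $\beta\in(0,r]$ is a multiple of $1/\lceil\log n\rceil$ and $\kappa\in[1,K/2]$ is a power of $1+1/\log n$. Then $|\Lambda|\lesssim(\log n)^3$.

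With $Z^{\rm val}$ the cross-covariance matrix of the validation sample, set
$$\hat\lambda=\arg\min_{\lambda\in\Lambda}\|\hat C_\lambda-Z^{\rm val}\|.$$
The final estimator $\hat C$ is the projection of $\hat C_{\hat\lambda}$ on the symmetric positive semidefinite kernels of norm at most $n$. Apart from the data, its only input is $r$.

## 3. Minimax Risk

Following Cai, Li and Yuan [2026], let $\mathcal P=\mathcal P(\alpha;M_0,c_0)$ be the set of laws of $X$ such that

(a) $\mathbb E\|X\|_\alpha^2\le M_0$;

(b) $\mathbb E W^4\le c_0(\mathbb EW^2)^2$ whenever $W=X(t)$ with $t\in[0,1]$, or $W=\langle X,f\rangle$ with $f\in L_2$.

Let $\mathcal P_c$ be the class obtained by imposing (b) on $X-\mu_0$ instead of $X$. The two classes have the same zero-mean members. The distinction matters only for the constant in the $1/n$ term. We take $c_0\ge3$, so that zero-mean Gaussian processes satisfy (b).

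**Assumption 1 (Independent Design).** The $T_{ij}$ are i.i.d. with a density $p$ bounded away from zero and infinity. The $\varepsilon_{ij}$ are i.i.d. with mean zero, variance $\sigma_0^2>0$ and a finite fourth moment. Curves, locations and errors are mutually independent.

Constants may depend on $\alpha,r,M_0,c_0,p$ and the error law. Terms $o(\cdot)$ refer to $n\to\infty$. Unless $m$ is specified, they are uniform in $m\ge2$ and in the law of $X$.

### 3.1 Upper Bound

Write $x_0=\operatorname{tr}C_0$ and $v_0=\mathbb E\|X-\mu_0\|^4-\|C_0\|^2$.

**Theorem 1 (Adaptive Upper Bound).** *Let Assumption 1 hold and $1/2<\alpha\le r$. There is a constant $c_1$ such that, for all laws in $\mathcal P\cup\mathcal P_c$ and all $m\ge2$,*
$$\mathbb E\|\hat C-C_0\|^2\le\frac{v_0}n+2P_\alpha\,x_0(M_0-x_0)^{\frac1{2\alpha+1}}\eta^{\frac{2\alpha}{2\alpha+1}}+\Big\{\frac{c_1}{\log m}+o(1)\Big\}\rho. \tag{3.6}$$
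*Moreover, $v_0$ is bounded on both classes, and $v_0\le(c_0-1)x_0^2$ on $\mathcal P_c$.*

### 3.2 Minimax Lower Bounds

For a class $\mathcal Q$, let $\mathcal R(\mathcal Q)=\inf_{\tilde C}\sup_{\mathcal Q}\mathbb E\|\tilde C-C_0\|^2$. The estimators in this infimum may use $\alpha,M_0,c_0,\sigma_0$ and $p$. Let $\mathcal P_1\subset\mathcal P\cap\mathcal P_c$ consist of the zero-mean laws in $\mathcal P$ whose covariance has rank one.

**Theorem 2 (Lower Bounds).** *Let Assumption 1 hold with Gaussian errors, and let $1/2<\alpha\le r$. Then*

*(i) $\mathcal R(\mathcal P_1)\ge\{1-o(1)\}R^*_{n,m}$;*

*(ii) for each fixed $m$,*
$$\liminf_{n\to\infty}\frac{\mathcal R(\mathcal P_1)}{R^*_{n,m}}\ge\Big(1+\frac{\sigma_0^2}{mM_0+\sigma_0^2}\Big)^{\frac{2\alpha}{2\alpha+1}}>1 .$$

Together, the two theorems give our main result.

**Theorem 3 (Exact Minimax Risk).** *Under the conditions of Theorem 2, let $m=m_n\ge2$ be any sequence.*

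*(i) $\mathcal R(\mathcal P_c)/R^*_{n,m}\to1$ if and only if $m\to\infty$. In that case the maximal risk of $\hat C$ over $\mathcal P_c$ is also asymptotic to $R^*_{n,m}$.*

*(ii) If $m\to\infty$ and $m=o(n^{1/(2\alpha)})$, then over either $\mathcal P$ or $\mathcal P_c$ the minimax risk and the maximal risk of $\hat C$ are asymptotic to*
$$2(2\alpha+1)P_\alpha\Big(\frac{M_0}{2\alpha+2}\Big)^{\frac{2\alpha+2}{2\alpha+1}}\Big(\frac{\sigma_0^2D}{nm}\Big)^{\frac{2\alpha}{2\alpha+1}}. \tag{3.7}$$

*(iii) For every sequence $m_n$, bounded or not, these risks are of order $\rho$ over either class.*

*Proof.* Taking $x=M_0/2$ in (1.3) shows that $R^*_{n,m}\asymp\rho$. Theorems 1 and 2(i) then give (iii), and give (i) when $m\to\infty$. If $m\not\to\infty$, then $m$ is constant along a subsequence, and Theorem 2(ii) applies. In (ii) we have $1/n=o(\rho)$, and $x(M_0-x)^{1/(2\alpha+1)}$ is largest at $x=(2\alpha+1)M_0/(2\alpha+2)$. ∎

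### 3.3 Discussion

**Least Favorable Processes.** The hardest processes have the form $X=W(1+g)$, where $W$ has variance $x$ and $g$ is small and oscillates rapidly. The level $W$ uses an amount $x$ of the budget $M_0$, which leaves $M_0-x$ for the oscillation. The first term of (1.3) is the cost of estimating $x$. The second is the cost of estimating the two cross terms $xg(s)$ and $xg(t)$ of the covariance function.

**Phase Transition.** When $m\gg n^{1/(2\alpha)}$, we have $R^*_{n,m}\sim(c_0-1)M_0^2/n$. When $m/n^{1/(2\alpha)}\to t\in(0,\infty)$,
$$n\,\mathcal R(\mathcal P_c)\to\max_{0\le x\le M_0}\Big\{(c_0-1)x^2+2P_\alpha x(M_0-x)^{\frac1{2\alpha+1}}(\sigma_0^2D/t)^{\frac{2\alpha}{2\alpha+1}}\Big\}.$$
The two terms are largest at different values of $x$. The risk at the transition is therefore strictly smaller than the sum of the sparse and dense expressions.

**Sampling Design.** The design enters only through $D=\int1/p$. By the Cauchy–Schwarz inequality $D\ge1$, with equality only for uniform sampling. Uniform sampling is thus optimal when $m\to\infty$. Using another density has the same effect as dividing $m$ by $D$.

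## 4. Conclusion and Discussion

We have obtained the exact asymptotic minimax risk for covariance estimation under the independent design whenever the sampling frequency diverges, together with a sharp adaptive estimator.

Two constants remain undetermined. The first is the constant for fixed $m$, which by Theorem 2(ii) differs from the one in (1.3). The second concerns the uncentered class $\mathcal P$ when $m\gtrsim n^{1/(2\alpha)}$. There our bounds match exactly over the zero-mean members, but only in order over the whole class. The estimator was designed for asymptotic analysis, and we have not tried to optimize the remainder $1/\log m$ in (3.6).

## Supplementary Material

### S1. Auxiliary Results

We use two standard inequalities.

*Matrix Bernstein inequality* [Tropp, 2012]. Let $A_i$ be independent centered symmetric $K\times K$ matrices with $\|A_i\|_{\rm op}\le b$ and $\|\sum\mathbb EA_i^2\|_{\rm op}\le v$. Then
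$$\mathbb P\big(\|{\textstyle\sum} A_i\|_{\rm op}>t\big)\le2K\exp\{-t^2/(2v+2bt/3)\}.$$

*Van Trees inequality* [Van Trees, 1968, Gill and Levit, 1995]. Consider a regular parametric model and a smooth prior density that vanishes at the boundary of its support. Let $\mathcal I$ be the prior mean of the Fisher information matrix, and $\mathcal I_0$ the Fisher information of the prior. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(\mathcal I_0+\mathcal I)^{-1}$. We apply this only to binomial models and to conditionally Gaussian models.

The following properties of the basis are classical. We include a short proof.

**Lemma 1.** *We have $\omega_k=\pi k+O(1)$, $\sup_k\|e_k\|_\infty<\infty$, and $D_k:=\int e_k^2/p\to D$.*

*Proof.* The periodic functions form a subspace of codimension $r$ in $\mathcal W_2^r$. On it the form $\int(f^{(r)})^2$ has eigenvalues $(2\pi\lfloor k/2\rfloor)^{2r}$. The min–max principle gives the first claim.

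For $\omega=\omega_k>0$, solving the differential equation gives
$$e_k(t)=a\cos(\omega t+\varphi)+\sum_z\{b_z\exp(z\omega t)+b_z'\exp(z\omega(1-t))\},$$
where $z$ runs over the $r-1$ roots of $(-1)^rz^{2r}=1$ with negative real part. The boundary conditions at $0$ give $\sum_zb_zz^j=O(|a|+e^{-c\omega}\|b'\|)$ for $r\le j\le2r-2$. This is an invertible Vandermonde system, and the conditions at $1$ give its mirror image. Hence $\|b\|+\|b'\|\lesssim|a|$ for large $k$.

The sum over $z$ then has $L_2$ norm $O(|a|\omega^{-1/2})$, so $a^2\to2$. Thus the $e_k$ are uniformly bounded, and $e_k^2-1-\cos(2\omega t+2\varphi)\to0$ in $L_1$. The Riemann–Lebesgue lemma completes the proof. ∎

The next lemma controls the projected blocks in (2.5) using only second moments.

**Lemma 2.** *Let $A\le B$, and let $Z_j=\Theta+H_j+\Xi_j$, $j=1,2,3$, be $A\times B$ matrices with $\Theta$ fixed. Suppose that the three pairs $(H_j,\Xi_j)$ are independent, that $\mathbb E\|H_j\|^2\le h^2$, and that $\mathbb E\langle\Xi_j,F\rangle^2\le\nu\|F\|^2$ for every fixed $F$. Let $\hat Q$ project on the $d=\lceil A^{1/3}\rceil$ leading eigenvectors of the symmetric part of $Z_1Z_2^\top$. Then*
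$$\mathbb E\|\hat QZ_3-\Theta\|^2\lesssim h^2+A^{-1/3}(\|\Theta\|_*^2+\nu AB).$$

*Proof.* Let $Q$ project on the $d$ leading left singular vectors of $\Theta$. Then $\|(I-Q)\Theta\|^2\le\|\Theta\|_*^2/d$. Put $\Theta_j=\Theta+H_j$, $\bar\Theta=(\Theta_1+\Theta_2)/2$ and $\bar H=(H_1-H_2)/2$. We have
$$Z_1Z_2^\top=\Theta_1\Theta_2^\top+\mathcal E,\qquad\mathcal E=\Theta_1\Xi_2^\top+\Xi_1\Theta_2^\top+\Xi_1\Xi_2^\top .$$
The symmetric part of $\Theta_1\Theta_2^\top$ is $\bar\Theta\bar\Theta^\top-\bar H\bar H^\top$. By the choice of $\hat Q$, $\operatorname{tr}\{(\hat Q-Q)Z_1Z_2^\top\}\ge0$. Therefore
$$\|(I-\hat Q)\bar\Theta\|^2\le\|(I-Q)\bar\Theta\|^2+\|\bar H\|^2+\sqrt{2d}\,\|\mathcal E\|.$$

If $F$ is independent of $\Xi_j$, the hypothesis applied to each pair of rows gives $\mathbb E\|F\Xi_j^\top\|^2\le\nu A\,\mathbb E\|F\|^2$. Also $\mathbb E\|\Xi_j\|^2\le\nu AB$. So $\mathbb E\|\mathcal E\|^2\lesssim\nu A\,T$ with $T=\|\Theta\|_*^2+h^2+\nu AB$, and
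$$\sqrt{2d}\,\mathbb E\|\mathcal E\|\lesssim T/d+d^2\nu A\lesssim A^{-1/3}T,$$
where the last step uses $A\le B$. Since $\mathbb E\|\bar\Theta-\Theta\|^2\le h^2$, the stated bound holds for $\mathbb E\|(I-\hat Q)\Theta\|^2$. Finally, independence gives $\mathbb E\|\hat Q(H_3+\Xi_3)\|^2\le2h^2+2\nu dB$. ∎

### S2. Proof of Theorem 1

**Moments.** A superscript $c$ denotes centering. Condition (b) and the Cauchy–Schwarz inequality bound $\mathbb E\|X\|_\alpha^4$ on $\mathcal P$, and $\mathbb E\|X^c\|_\alpha^4$ on $\mathcal P_c$, by $c_0M_0^2$. So $\mathbb E\|X\|_\alpha^4\lesssim1$ on both classes, and $v_0$ is bounded.

On $\mathcal P_c$, average (b) over a standard Gaussian vector $f$ in the span of $e_1,\dots,e_k$, and let $k\to\infty$. This gives $3\mathbb E\|X^c\|^4\le c_0(x_0^2+2\|C_0\|^2)$. Since $\|C_0\|\le x_0$,
$$v_0\le\frac{c_0}3x_0^2+\Big(\frac{2c_0}3-1\Big)\|C_0\|^2\le(c_0-1)x_0^2 .$$

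**Conventions.** For $m=n$ the right side of (3.6) is $v_0/n+o(1/n)$, because $\alpha>1/2$. It therefore suffices to treat $m\le n$. By construction $n_1\ge n/4$ and $m_2\ge m/4$, and both $n/n_1$ and $m/m_2$ equal $1+O(1/\ell)$.

The letter $\delta$ denotes a quantity $Cm^{-c}$, with positive constants that may change at each occurrence. Thus $\delta\lesssim1/\ell$, and $\delta$ absorbs powers of $\ell$. Put
$$\tau=N^{-1/4}(\log n)^2,\qquad\bar\tau=\tau^4+N^{-\alpha}.$$
Each of $1/L$, $L/m_1$, $L^{1/2}\tau$ and $\bar\tau$ is at most $\delta$. Moreover,
$$(\log n)^3(\delta/n+\bar\tau)=o(\rho). \tag{S.1}$$
The term $N^{-\alpha}$ satisfies this because $\alpha>2\alpha/(2\alpha+1)$. The other terms are bounded by a power of $\log n$ times $\delta/n$. If $m\ge n^{1/(4\alpha)}$, then $\delta$ is polynomially small in $n$. Otherwise $\rho\ge n^{-(4\alpha+1)/(4\alpha+2)}$. This proves (S.1).

**The pilot samples.** The eigenvalues of $G=\int ee^\top p$ lie between the bounds of $p$. By Lemma 1, $\|e(t)\|^2\lesssim K$. The matrix Bernstein inequality gives
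$$\mathbb P(\|\hat G-G\|_{\rm op}>\tau)\le2K\exp(-cn_0m\tau^2/K)\le2K\exp\{-c'(\log n)^3\}.$$
Since $\|\hat C\|\le n$, this event contributes $o(1/n)$ to the risk.

From now on we condition on $\|\hat G-G\|_{\rm op}\le\tau$ for both pilots. This preserves the independence of the four samples. For large $n$, it at most doubles the expectation of a nonnegative variable. We write $\mathbb E_*$ for expectation given the pilots, and centering is with respect to $\mathbb E_*$.

For a generic subject, put $f=X-\tilde X$ and $\mathcal F=\sigma(X,\tilde X)$. Both $U$ and $V$ have conditional mean
$$X^\dagger=\mathbb E_*(U\mid\mathcal F)=\tilde X+\hat G^{-1}\Pi_K(pf).$$
Let $C^\dagger$ be the covariance matrix of $X^\dagger$ given the pilots.

**Lemma 3.** *We have $\mathbb E_*\|f\|_\infty^4\le\delta$ and $\mathbb E_*\|X^\dagger-X\|^4\lesssim\bar\tau$. For $k\le K$ and every fixed $K\times K$ matrix $F$,*
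$$\mathbb E\|\Pi_k(C^\dagger-C_0)\Pi_k\|^2\lesssim\delta k/N+\bar\tau,\qquad\mathbb E\langle C^\dagger-C_0,F\rangle^2\lesssim\bar\tau\|F\|^2 .$$

*Proof.* Define $\tilde X^0$ like $\tilde X$, with the leading block $G_L$ of $G$ in place of $\hat G_L$. Put $f^0=\Pi_KX-\tilde X^0$. These variables are independent of the pilots. Lemma 1 gives
$$\|X-\Pi_kX\|\lesssim k^{-\alpha}\|X\|_\alpha,\qquad\|X-\Pi_kX\|_\infty\lesssim k^{1/2-\alpha}\|X\|_\alpha,\qquad\|\Pi_Lg\|_\infty\lesssim L^{1/2}\|g\|.$$

If $m_0\ge1$, then
$$\tilde X^0-\Pi_LX=G_L^{-1}[\Pi_L\{p(X-\Pi_LX)\}+\bar u].$$
Given $X$, the vector $\bar u$ is an average of $m_0$ independent centered vectors whose norms have fourth moments $O\{L^2(1+\|X\|_\alpha^4)\}$. Hence
$$\mathbb E\|\tilde X^0-\Pi_LX\|_\infty^4\lesssim L^2(L^{-4\alpha}+L^2/m_0^2)\le\delta .$$
If $m_0=0$, then $m\le5$ and the bound $\delta$ is trivial. In both cases $\mathbb E\|f^0\|_\infty^4\le\delta$ and $\mathbb E\|\tilde X^0\|^4\lesssim1$. Since $\|\tilde X-\tilde X^0\|\lesssim\tau\|\tilde X^0\|$ and $L^{1/2}\tau\le\delta$, we also get $\mathbb E_*\|f\|_\infty^4\le\delta$.

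Next,
$$X^\dagger-X=(\hat G^{-1}G-I)\Pi_Kf+\hat G^{-1}\Pi_K\{p(X-\Pi_KX)\}-(X-\Pi_KX).$$
With $\Delta=G^{-1}(G-\hat G)$, we have $\|\hat G^{-1}G-I-\Delta\|_{\rm op}\lesssim\tau^2$. Thus
$$X^\dagger-X=\Delta f^0+h,\qquad\|h\|\lesssim(\tau^2+K^{-\alpha})(\|X\|_\alpha+\|\tilde X^0\|).$$
It follows that $\mathbb E_*\|h\|^2\lesssim\bar\tau$ and $\mathbb E_*\|X^\dagger-X\|^4\lesssim\bar\tau$. Expanding the covariance of $X+(X^\dagger-X)$ yields
$$\|C^\dagger-C_0-H-H^\top\|^2\lesssim\bar\tau,\qquad H=\mathbb E_*\{(\Delta f^0)\otimes X^c\}.$$

For fixed $u,v\in\mathbb R^K$, the variable $-\langle\Delta u,v\rangle$ is the centered average of $u(T)(G^{-1}v)(T)$ over the pilot locations. So $\mathbb E\langle\Delta u,v\rangle^2\lesssim\ell\|u\|_\infty^2\|v\|^2/N$. Jensen's inequality and independence now give
$$\mathbb E\|\Pi_kH\|^2\le\mathbb E\|\Pi_k\Delta f^0\|^2\|X^c\|^2\le\frac{\delta k}N,\qquad\mathbb E\langle H,F\rangle^2\le\mathbb E\langle\Delta f^0,FX^c\rangle^2\le\frac{\delta\|F\|^2}N.$$
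These imply the last two claims. ∎

**The cross-covariance matrix.** Put $\xi=U-X^\dagger$ and $\zeta=V-X^\dagger$. On a sample of $s\ge2$ subjects, the sample cross-covariance splits as
$$\widehat{\rm cov}(U,V)=S+\Xi,\qquad S=\widehat{\rm cov}(X^\dagger,X^\dagger),\qquad\Xi=\Xi'+\Xi'',$$
where $\Xi'=\widehat{\rm cov}(U,\zeta)$ and $\Xi''=\widehat{\rm cov}(\xi,X^\dagger)$. Given the pilots and the $\sigma$-fields $\mathcal F$ of all subjects, $S$ is fixed, while $\Xi'$ and $\Xi''$ are centered and uncorrelated. Let $x=\sum_{j\le L}C_{jj}$, so that $0\le x_0-x\le\delta$.

**Lemma 4.** *For every fixed $F$ and every $k\le K$,*

*(i) $\mathbb E_*\langle\Xi,F\rangle^2\lesssim\ell\|F\|^2/(sm)$;*

*(ii) $\sum_{j\le L}\mathbb E_*(\Xi'_{jk})^2\le\{x\sigma_0^2D_k+\delta+O(1/s)\}/(sm_2)$ and $\mathbb E_*\|\Pi_L\Xi''\|^2\le\delta/s$;*

*(iii) $\mathbb E_*\|S-C^\dagger\|^2\le(v_0+\delta)/s+O(s^{-2})$ and $\mathbb E_*\|(I-\Pi_L)(S-C^\dagger)\|^2\le\delta/s$.*

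*Proof.* For i.i.d. pairs $(u_i,v_i)$,
$$\widehat{\rm cov}(u,v)=\frac1s\sum_iu_i^cv_i^{c\top}-\frac1{s(s-1)}\sum_{i\ne j}u_i^cv_j^{c\top}.$$
The two sums are uncorrelated, so
$$\operatorname{var}\langle\widehat{\rm cov}(u,v),F\rangle\le\frac{\operatorname{var}(u_1^{c\top}Fv_1^c)}s+\frac{2\,\mathbb E(u_1^{c\top}Fv_2^c)^2}{s(s-1)}. \tag{S.2}$$

Given $\mathcal F$ and the pilots, $\xi$ and $\zeta$ are independent and centered. Their covariance matrices are $\Gamma/m_1$ and $\Gamma/m_2$, where
$$\Gamma\preceq\bar\sigma^2\hat G^{-1}G\hat G^{-1},\qquad\bar\sigma^2=\sigma_0^2+\|f\|_\infty^2 .$$
We have $\|\hat G^{-1}G\hat G^{-1}-G^{-1}\|_{\rm op}\lesssim\tau$, and
$$(G^{-1})_{kk}=\max_{v\in\mathbb R^K}\int(2e_kv-pv^2)\le D_k.$$
Hence $\|\Gamma\|_{\rm op}\lesssim\bar\sigma^2$ and $\Gamma_{kk}\le\bar\sigma^2(D_k+\delta)$.

The first of these bounds gives
$$\mathbb E_*\{(U^{c\top}F\zeta)^2\mid\mathcal F\}\lesssim\frac{\bar\sigma^2(\|X^{\dagger c}\|^2+\bar\sigma^2)}{m_2}\|F\|^2,\qquad\mathbb E_*\{(\xi^\top FX^{\dagger c})^2\mid\mathcal F\}\lesssim\frac{\bar\sigma^2\|X^{\dagger c}\|^2}{m_1}\|F\|^2 .$$
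By Lemma 3 the numerators have bounded means. The same argument applies when the two factors come from different subjects. Thus (S.2) proves (i). Summing the second bound over the entries in the first $L$ rows, with $\|X^{\dagger c}\|^2$ replaced by the square of the relevant coordinate, gives $\mathbb E_*\|\Pi_L\Xi''\|^2\lesssim L/(sm_1)\le\delta/s$.

For the rest of (ii), conditional independence and Lemma 3 give
$$m_2\,\mathbb E_*\|\Pi_LU^c\|^2\zeta_k^2\le(D_k+\delta)\,\mathbb E_*\big[\bar\sigma^2\{\|\Pi_LX^{\dagger c}\|^2+O(L\bar\sigma^2/m_1)\}\big]\le x\sigma_0^2D_k+\delta .$$
The second term of (S.2), summed over $j\le L$, is $O\{1/(s^2m_2)\}$.

For (iii), sum (S.2) over all entries to get
$$\mathbb E_*\|S-C^\dagger\|^2\le(\mathbb E_*\|X^{\dagger c}\|^4-\|C^\dagger\|^2)/s+O(s^{-2}),$$
and use $\mathbb E_*\|X^\dagger-X\|^4\le\delta$. For the last claim, sum only over the rows beyond $L$, and use the Cauchy–Schwarz inequality with $\mathbb E_*\|(I-\Pi_L)X^{\dagger c}\|^4\le\delta$. ∎

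We now bound the risk of one well-chosen candidate, and then compare $\hat C_{\hat\lambda}$ with it.

**Step 1: the candidate.** For $y>0$ let
$$\kappa(y)=\Big\{\frac{(\alpha+1)(2\alpha+1)y}{\alpha\pi^{2\alpha}\eta}\Big\}^{\frac1{2\alpha+1}}.$$
At $\kappa=\kappa(y)$, direct calculation gives
$$\frac{y}{(\pi\kappa)^{2\alpha}}+\frac{2\alpha^2\eta\kappa}{(\alpha+1)(2\alpha+1)}=\frac{\alpha\eta\kappa}{\alpha+1}=P_\alpha y^{\frac1{2\alpha+1}}\eta^{\frac{2\alpha}{2\alpha+1}}. \tag{S.3}$$
Take $y=M_0-x+\ell^{-(2\alpha+1)}$. Then
$$N^{1/(2\alpha+1)}/\ell\lesssim\kappa(y)\lesssim N^{1/(2\alpha+1)}=o(K).$$
For large $n$, the grid $\Lambda$ therefore contains $\lambda_0=(\beta,\kappa)$ with $0\le\beta-\alpha\le1/\log n$ and $1\le\kappa/\kappa(y)\le1+1/\log n$. For this choice, $\kappa/N\lesssim\rho$ and $\kappa^{-2\alpha}\lesssim\ell^{2\alpha}\rho$.

All nonzero entries of $\hat C_{\lambda_0}$ have indices at most $k_0=\max(L,\lfloor2\kappa\rfloor)$. Lemma 3 and (S.1) give
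$$\mathbb E\|\Pi_{k_0}(C^\dagger-C_0)\Pi_{k_0}\|^2\le\{\delta+o(1)\}\rho. \tag{S.4}$$

**Step 2: entries with a low frequency.** Let $\mathcal L$ be the linear map applied to $Z$ in rules 1 and 2. It does not increase the norm of a symmetric matrix. Let $C^{\rm low}$ be $C_0$ with the entries $j,k>L$ set to zero. Given the pilots, the three terms of
$$\mathcal LZ-C^{\rm low}=\mathcal L\Xi+\mathcal L(S-C^\dagger)+(\mathcal LC^\dagger-C^{\rm low})$$
are orthogonal in mean square. In this step, "rem" denotes a term $\{O(1/\ell)+o(1)\}\rho$.

Since $\kappa\to\infty$ and $\beta\to\alpha$, Lemma 1 gives
$$\sum_kw_k^2D_k=\{1+o(1)\}D\kappa\int_0^1(1-t^\alpha)^2dt.$$
We apply Lemma 4(ii) with $s=n_1$. The leading $L\times L$ block of $\Xi'$ contributes $O(L/N)\le\delta/n$. So
$$\mathbb E_*\|\mathcal L\Xi\|^2\le2x\,\frac{2\alpha^2\eta\kappa}{(\alpha+1)(2\alpha+1)}+\text{rem}.$$
By Lemma 4(iii), $\mathbb E_*\|\mathcal L(S-C^\dagger)\|^2\le v_0/n+\text{rem}$.

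For the bias, $1-w_k\le(k/\kappa)^\alpha$ because $\beta\ge\alpha$. Lemma 1 gives $(\pi k)^{2\alpha}\le(1+\delta)a_k$ for $k>L$. As $a_j\ge1$, Proposition 1 gives $\sum_{k>L}a_kC_{kk}\le M_0-x\le y$. Therefore
$$\|\mathcal LC_0-C^{\rm low}\|^2\le2\sum_{j\le L<k}(1-w_k)^2C_{jj}C_{kk}\le2(1+\delta)\frac{xy}{(\pi\kappa)^{2\alpha}}.$$
This is $O(\rho)$. By (S.4), replacing $\mathcal LC_0$ with $\mathcal LC^\dagger$ adds only a term rem in expectation. Summing the three bounds and using (S.3),
$$\mathbb E\|\mathcal LZ-C^{\rm low}\|^2\le\frac{v_0}n+2P_\alpha xy^{\frac1{2\alpha+1}}\eta^{\frac{2\alpha}{2\alpha+1}}+\text{rem}.$$
Since $x\le x_0$ and $y^{1/(2\alpha+1)}\le(M_0-x_0)^{1/(2\alpha+1)}+O(1/\ell)$, this has the form of the right side of (3.6).

**Step 3: entries with two high frequencies.** Condition on the pilots. For $L\le A\le B$, put $\Theta=(C_0)_{[A,B]}$. Let $H_j$ and $\Xi_j$ be the corresponding blocks of $S-C_0$ and $\Xi$ on the $j$th part of the training sample. By Lemma 4(i), the hypotheses of Lemma 2 hold with $\nu\asymp\ell/N$ and $h_{AB}^2=\mathbb E_*\|H_1\|^2$.

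By Lemma 2 and Proposition 1, the risks in the three cases of (2.5) are at most a constant times
$$h_{AB}^2+\nu AB,\qquad h_{AB}^2+A^{-1/3}\{(AB)^{-2\alpha}+\nu AB\},\qquad(AB)^{-2\alpha}.$$
By Lemma 4(iii) and (S.4), the sum of $h_{AB}^2$ over the first two cases has mean at most $\{\delta+o(1)\}\rho$.

For fixed $A$, the other terms are geometric in $B$. Their sum is at most a constant times
$$\nu\kappa A^{-\gamma}+A^{-1/3}(\kappa^{-2\alpha}A^{2\alpha\gamma}+\nu\kappa A^\gamma)+\kappa^{-2\alpha}A^{-2\alpha\gamma}\lesssim A^{-\gamma}(\nu\kappa+\kappa^{-2\alpha}),$$
because $\gamma\le2\alpha\gamma\le1/6$. Summing over the powers of two $A\ge L$ gives $O\{L^{-\gamma}(\nu\kappa+\kappa^{-2\alpha})\}\le\delta\rho$. The transposed blocks at most double the total. Together with Step 2, this proves (3.6) for $\hat C_{\lambda_0}$.

**Step 4: validation.** All candidates have the same leading $L\times L$ block. Let $F$ be a fixed $K\times K$ matrix of norm one that vanishes on this block. For the validation sample, write
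$$Z^{\rm val}-C_0=\Xi+(S-C^\dagger)+(C^\dagger-C_0).$$
Lemma 4(i), the second part of Lemma 4(iii) with the symmetry of $S-C^\dagger$, and Lemma 3 give
$$\mathbb E\langle Z^{\rm val}-C_0,F\rangle^2\lesssim\ell^2/N+\delta/n+\bar\tau\lesssim\delta/n+\bar\tau .$$

Let $F_\lambda$ be $\hat C_\lambda-\hat C_{\lambda_0}$ divided by its norm, or zero if the two coincide. Put $\Upsilon=\max_\lambda|\langle Z^{\rm val}-C_0,F_\lambda\rangle|$. The $F_\lambda$ are independent of $Z^{\rm val}$, so (S.1) gives
$$\mathbb E\Upsilon^2\lesssim|\Lambda|(\delta/n+\bar\tau)=o(\rho).$$

Write $a=\|\hat C_{\hat\lambda}-C_0\|$ and $b=\|\hat C_{\lambda_0}-C_0\|$. The definition of $\hat\lambda$ gives
$$a^2\le b^2+2\langle Z^{\rm val}-C_0,\hat C_{\hat\lambda}-\hat C_{\lambda_0}\rangle\le b^2+2\Upsilon(a+b).$$
Hence $a\le b+2\Upsilon$. As $\mathbb Eb^2=O(\rho)$, we obtain $\mathbb Ea^2\le\mathbb Eb^2+o(\rho)$. For $n\ge M_0$, the final projection is on a closed convex set containing $C_0$, so it cannot increase the loss. ∎

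### S3. Proof of Theorem 2

Notation in this section is independent of Section S2. We first adapt Pinsker's prior to a design density that need not be smooth. The use of the van Trees inequality for this purpose follows Belitser and Levit [1995].

Fix $b>0$ and a small $\epsilon>0$. Let $q$ be a Fejér mean of the cosine series of $p^{-1/2}$ with $\|q-p^{-1/2}\|\le\epsilon$. Then $\|q\|_\infty\le\|p^{-1/2}\|_\infty$ and $\|q\|^2\le D$. For an information level $\iota\asymp nm$, define $\kappa$ by
$$\frac{\alpha\pi^{2\alpha}D\kappa^{2\alpha+1}}{(\alpha+1)(2\alpha+1)\iota}=b.$$
Let $J=\{j:\epsilon\kappa<j<\kappa\}$, and put
$$g=\sum_{j\in J}\theta_j\phi_j,\qquad\phi_j(t)=\sqrt2\,q(t)\cos(\pi jt),$$
where the $\theta_j$ are independent centered normal variables with variances $\{(\kappa/j)^\alpha-1\}/\iota$. Below, $o(1)$ is for fixed $\epsilon$, while the constants in $O(\epsilon)$ do not depend on $\epsilon$.

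**Lemma 5.** *For large $n$, we have $\int g=0$ and $\mathbb P(\|g\|_\alpha^2>b+\epsilon)\le e^{-c\kappa}$, where $c>0$ may depend on $b$ and $\epsilon$. Also $\sup_t\mathbb Eg(t)^2\to0$.*

*Suppose that the mean Fisher information of a regular model for $\theta$ satisfies $u^\top\mathcal Iu\le\iota\int(\sum u_j\phi_j)^2p$ for all $u$. Then every estimator $\hat g$ satisfies*
$$\mathbb E\|\hat g-g\|^2\ge\{1-O(\epsilon)-o(1)\}P_\alpha b^{\frac1{2\alpha+1}}(D/\iota)^{\frac{2\alpha}{2\alpha+1}}.$$

*Proof.* Once $\epsilon\kappa$ exceeds the degree of $q$, we have $\int\phi_j=0$ and $\|\phi_j\|=\|q\|$ for $j\in J$. For a cosine polynomial $h$ of degree at most $k$, Hölder's inequality gives
$$\|h\|_\alpha^2\le\|h\|^2+\|h\|^{2-2\alpha/r}\|h^{(r)}\|^{2\alpha/r}\le\{1+(\pi k)^{2\alpha}\}\|h\|^2. \tag{S.5}$$
Applying this to each $\phi_j$,
$$\mathbb E\|g\|_\alpha^2\le\{1+o(1)\}\frac D\iota\sum_{j\in J}\{(\kappa/j)^\alpha-1\}(\pi j)^{2\alpha}\le b+o(1).$$
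By (S.5) again, $\|g\|_\alpha$ is a Lipschitz function of the standardized $\theta_j$. Its squared Lipschitz constant is $O(\epsilon^{-\alpha}\kappa^{2\alpha}/\iota)=O(\epsilon^{-\alpha}/\kappa)$. Gaussian concentration gives the tail bound. Also $\mathbb Eg(t)^2\lesssim\epsilon^{-\alpha}\kappa/\iota\to0$.

For the risk bound, we may project $\hat g$ on the span of the $\phi_j$ and write $\hat g=\sum\hat\theta_j\phi_j$. Define
$$\Phi=\Big[\int\phi_j\phi_k\Big],\qquad\mathcal E=\Big[\int\phi_j\phi_kp\Big]-I,\qquad Q=\iota^{-1}\operatorname{diag}\{1-(j/\kappa)^\alpha\}.$$
Then $\mathcal I_0+\iota I=Q^{-1}$. For positive definite $T$ we have $T^{-1}\succeq2Q-QTQ$. The van Trees inequality therefore gives
$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(Q^{-1}+\iota\mathcal E)^{-1}\succeq Q-\iota Q\mathcal EQ .$$
Bessel's inequality gives $\|\Phi\|^2\lesssim\kappa$ and $\|\mathcal E\|^2\le2\kappa\|q^2p-1\|^2\lesssim\kappa\epsilon^2$. Hence
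$$\mathbb E\|\hat g-g\|^2\ge\operatorname{tr}(\Phi Q)-\iota^{-1}\|\Phi\|\|\mathcal E\|\ge\{1-O(\epsilon)-o(1)\}\frac{\alpha D\kappa}{(\alpha+1)\iota}.$$
Identity (S.3), with $b$ and $D/\iota$ in place of $y$ and $\eta$, completes the proof. ∎

In both parts of the theorem we take $X=W(1+g)$, where $W$ is symmetric with variance $\chi$ and kurtosis at most $c_0$. Since $e_1=1$, $a_1=1$ and $\int g=0$, for given $g$ and $\chi$ we have
$$\mathbb E\|X\|_\alpha^2=\chi(1+\|g\|_\alpha^2),\qquad C_0=\chi(1\otimes1+1\otimes g+g\otimes1+g\otimes g).$$
The four terms of $C_0$ lie in fixed orthogonal subspaces. So the Bayes risk for $C_0$ is at least
$$\inf_{\hat\chi}\mathbb E(\hat\chi-\chi)^2+2\inf_{\hat h}\mathbb E\|\hat h-\chi g\|^2. \tag{S.6}$$

We will have $\chi\le\bar x<M_0$ for a constant $\bar x$, and we take $b=M_0/\bar x-1-\epsilon$. By Lemma 5, the law of $X$ then lies in $\mathcal P_1$ outside a prior event of probability $e^{-c\kappa}$.

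In the definition of $\mathcal R(\mathcal P_1)$ we may restrict attention to estimators of norm at most $M_0$. For these the loss has a bounded second moment under the prior. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(e^{-c\kappa/2})=o(\rho)$. Thus (S.6), less $o(\rho)$, is a lower bound for $\mathcal R(\mathcal P_1)$.

**Proof of (i).** Fix $x\in(0,M_0)$ and put $\bar x=(1+\epsilon)x$. Draw $u$, independently of $g$, from a smooth density on $[1/c_0,(1+\epsilon)/c_0]$ that vanishes at the endpoints and has finite Fisher information. Let $W$ equal $\pm\sqrt{c_0x}$ with probability $u/2$ each, and zero otherwise. Its kurtosis is $1/u\le c_0$, and its variance is $\chi=c_0xu\in[x,\bar x]$.

Revealing $W_1,\dots,W_n$ can only reduce the Bayes risks. Given these values, the data are independent of $u$. The van Trees inequality for a binomial proportion gives
$$\mathbb E(\hat\chi-\chi)^2\ge\frac{c_0^2x^2}{n\,\mathbb E\{u(1-u)\}^{-1}+\mathcal I_0}=\{1-O(\epsilon)-o(1)\}\frac{(c_0-1)x^2}n .$$

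For the second term of (S.6), reveal $u$ as well. Then $\mathbb E\|\hat h-\chi g\|^2\ge x^2\mathbb E\|\hat h/\chi-g\|^2$. The observations
$$Y_{ij}-W_i=W_ig(T_{ij})+\varepsilon_{ij}$$
follow a Gaussian linear model in $\theta$, so Lemma 5 applies with $\iota=nm\bar x/\sigma_0^2$. The second term of (S.6) is therefore at least
$$\{1-O(\epsilon)-o(1)\}\,2x^2P_\alpha b^{\frac1{2\alpha+1}}(\eta/\bar x)^{\frac{2\alpha}{2\alpha+1}}.$$

Let $\Psi(x)$ be the expression maximized in (1.3). As $\epsilon\to0$, we have $\bar x\to x$ and $b\to(M_0-x)/x$. Since $\epsilon$ is arbitrary, $\mathcal R(\mathcal P_1)\ge\Psi(x)-o(\rho)$ for each fixed $x$, uniformly in $m$. The functions $\Psi/\rho$ are equicontinuous on $[0,M_0]$ as $n$ and $m$ vary. Applying the bound on finer and finer finite grids gives $\mathcal R(\mathcal P_1)\ge R^*_{n,m}-o(\rho)$. As $R^*_{n,m}\asymp\rho$, this proves (i).

**Proof of (ii).** Fix $m$. Take $x=\bar x=(2\alpha+1)M_0/(2\alpha+2)$ and $W\sim N(0,x)$. This time the $W_i$ are not revealed. Given its locations, a subject's data vector has the law $N(0,\Sigma)$, where
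$$\Sigma=\psi\psi^\top+\sigma_0^2I,\qquad\psi_j=\sqrt x\{1+g(T_j)\}.$$

The derivative of $\psi$ when $\theta$ moves in a direction $u$ is the vector $h$ with $h_j=\sqrt x\sum_ku_k\phi_k(T_j)$. Put $t=\|\psi\|^2$, and split $h$ into parts parallel and orthogonal to $\psi$. The Fisher information in this direction is
$$(\psi^\top\Sigma^{-1}\psi)(h^\top\Sigma^{-1}h)+(\psi^\top\Sigma^{-1}h)^2=\frac{t\|h_\perp\|^2}{\sigma_0^2(t+\sigma_0^2)}+\frac{2t\|h_\parallel\|^2}{(t+\sigma_0^2)^2}\le\frac{t+\sigma_0^2}{t+2\sigma_0^2}\cdot\frac{\|h\|^2}{\sigma_0^2}.$$

The first factor on the right is increasing and concave in $t$, and $h$ does not depend on $\theta$. By Lemma 5, the prior mean of $t$ is $mx\{1+o(1)\}\le mM_0$ for large $n$, uniformly in the locations. By Jensen's inequality, Lemma 5 applies with
$$\iota=\frac{mM_0+\sigma_0^2}{mM_0+2\sigma_0^2}\cdot\frac{nmx}{\sigma_0^2}.$$
Inserting this in the second term of (S.6) and letting $\epsilon\to0$ gives the expression (3.7), multiplied by the factor in (ii). For fixed $m$, (3.7) is asymptotic to $R^*_{n,m}$. ∎
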